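# Spectral Sparsifiers Whose Error Decays with the Length of a Lazy Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L=D-A$ be the Laplacian of a connected graph on $n$ vertices and let $W=I-\frac12D^{-1}L$ be its lazy random walk. The $N$-step walk is described by the Binomial matrix polynomial $D-DW^N$. One can approximate this polynomial to spectral error $\varepsilon$ by walking on a sparsifier with about $n/\varepsilon^2$ edges. We ask whether longer walks need fewer edges.

We prove that they do. Suppose the graph is unweighted and its average degree is $\kappa$ times its minimum degree. For every $r$ above a fixed power of $\log n$, there is a reweighted subgraph with $\kappa rn\cdot\mathrm{poly}(\log n)$ edges whose error is at most
$$N^{\eta}\Big(\frac1{N\sqrt r}+\frac1{r\sqrt N}\Big),\qquad \eta=O\Big(\frac{\log\log n}{\log r}\Big),$$
simultaneously for all $N$. We also prove a lower bound that applies to arbitrary sparse symmetric transition matrices. For regular unweighted graphs with $n=\Omega(\varepsilon^{-6})$, the two results show that the worst-case number of edges needed at length $N$ is
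$$n+\frac{n}{\varepsilon\sqrt N}+\frac{n}{\varepsilon^2N^2}.$$
This holds up to $\mathrm{poly}(\log n)$ factors and one factor $\exp(O(\sqrt{\log N\log\log n}))$. The latter is absent when $N$ is polynomially separated from $\varepsilon^{-2}$. For arbitrary weighted graphs we obtain a decay rate that depends on the spectrum. Our upper bounds are existence results.

The main tool is a theorem on vector-valued martingales with few states: most of their steps lie very close to predictable subspaces of low dimension.

## 1 Introduction

Spielman and Teng [ST11] introduced spectral sparsifiers, and Spielman and Srivastava [SS08] constructed them with $O(\varepsilon^{-2}n\log n)$ edges. Batson, Spielman and Srivastava [BSS12] reduced the size to $O(n/\varepsilon^2)$. Carlson et al. [CKST19] showed that the factor $\varepsilon^{-2}$ is unavoidable even for general data structures.

Cheng et al. [CCLPT15] studied sparsifiers of random walk matrix polynomials. Jindal and Kolev [JK15] gave fast parallel algorithms for polynomials whose coefficients are mixtures of Binomial distributions, with the aim of analyzing Markov chains over long times (see also [JKPS17]). Their analysis uses two observations. A lazy walk may be sparsified before it is powered, and this first sparsification can be coarser than the later ones. It still has error $O(\varepsilon)$, however large $N$ is.

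Ahmadinejad et al. [AKM+20, APP+23] introduced unit-circle and singular-value approximation, which are preserved by all powers. Lau, Wang and Zhou [LWZ25] constructed unit-circle sparsifiers of undirected graphs with $O(n/\varepsilon^2)$ edges. Anand [A26] constructed directed singular-value sparsifiers with $O(\varepsilon^{-2}n\log n)$ arcs in nearly linear time. These results guarantee that the error does not grow with $N$, but they give no decay.

Other work relaxes the guarantee. Chu et al. [CGP+18] use $n^{1+o(1)}/\varepsilon$ edges to preserve quadratic forms of vectors fixed in advance. Li and Schild [LS18] preserve the pseudoinverse on a prescribed subspace by a small minor. Closest to us in motivation are Babecki, Steinerberger and Thomas [BST23], who study subgraphs that keep the first eigenpairs exactly, and Fitz-Gibbon et al. [FJZ+26], who show experimentally that favouring slow modes improves the simulation of diffusion. To our knowledge, the worst-case trade-off between size, accuracy and walk length has not been studied.

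## 2 Our Results

The first sparsification in [JK15] suggests the following question: *how sparse can a graph be made if only its walks of length at least $N$ have to be accurate?* Subsection 2.1 gives upper bounds and Subsection 2.2 shows that they are nearly optimal for regular graphs. Subsection 2.3 treats mixtures of Binomials.

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, $m$ edges and Laplacian $L=D-A$. We write $X\approx_\varepsilon Y$ for $(1-\varepsilon)Y\preceq X\preceq(1+\varepsilon)Y$. Both $\widehat O(\cdot)$ and $\lesssim$ hide $\mathrm{poly}(\log n)$ factors.

Let $H$ be a reweighted subgraph with Laplacian $\widehat L$. As in the normalized form of [JK15], we keep the original matrix $D$ and put
$$W_p=I-pD^{-1}L,\qquad \widehat W_p=I-pD^{-1}\widehat L,\qquad W=W_{1/2}.$$
We say that $H$ has **error profile** $\varepsilon(\cdot)$ if $\widehat L\preceq\frac32L$ and
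$$D-D\widehat W_p^{\,N}\ \approx_{\varepsilon(2pN)}\ D-DW_p^N$$
for all $p\in(0,\frac12]$ and $N\in\mathbb N_+$ with $2pN\ge1$. The first condition makes $\widehat W_p$ a transition matrix. For $p=\frac12$, the error after $N$ steps is $\varepsilon(N)$.

### 2.1 Sparsifiers with Decaying Error

Let $\Lambda=1+2\ln(2n)$. Our main result is proved in Section 7.

**Theorem 2.1 (Unweighted Graphs).** *Let $G$ be unweighted and let $\kappa$ be the ratio of its average degree to its minimum degree. Let $r\ge\Lambda^4$ be an integer and $\eta=\ln\Lambda/\ln r$. Then $G$ has a reweighted subgraph with $\widehat O(\kappa rn)$ edges and error profile*
$$\varepsilon(t)=t^{\eta}\Big(\frac1{t\sqrt r}+\frac1{r\sqrt t}\Big).$$

Section 5 gives a simpler bound with no assumption on weights or degrees. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$ be the eigenvalues of $I-W$, and let $k(t)=\sum_{i\ge2}(1+t\lambda_i)^{-1}$.

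**Theorem 2.2 (Weighted Graphs).** *For every $r\ge1$, every weighted $G$ has a reweighted subgraph with $O(rn\log^4n)$ edges and error profile $\varepsilon(t)=\sqrt{k(t)/(rn)}$. If $G$ is unweighted, this is $O(r^{-1/2}t^{-1/6})$.*

### 2.2 The Number of Edges Needed for a Given Length

For $\varepsilon\in(0,\frac12)$ and $N\in\mathbb N_+$ define
$$\Gamma=\frac1{\varepsilon\sqrt N}+\frac1{\varepsilon^2N^2}.$$

**Corollary 2.3 (Upper Bound).** *Every unweighted $G$ with $\kappa=O(1)$ has a reweighted subgraph with*
$$\widehat O(n+n\Gamma)\cdot\exp\big(\sqrt{\ln N\ln\Lambda}\big)$$
*edges whose error profile is at most $\varepsilon$ on $[N,\infty)$. For fixed $c>0$, the exponential factor can be replaced by $(\log n)^{O(1+1/c)}$ if $N\le\varepsilon^{-2+c}$ or $N\ge\varepsilon^{-2-c}$.*

The lower bound, proved in Section 8, concerns a single length and is not restricted to subgraphs.

**Theorem 2.4 (Lower Bound).** *There is a constant $C$ such that for all $\varepsilon\in(0,\frac12)$, $N\in\mathbb N_+$ and $n_0\ge C\varepsilon^{-6}$, some regular unweighted $G$ with $n\in[n_0,2n_0]$ vertices has the following property. Every symmetric stochastic matrix $\widehat W$ with $I-\widehat W^N\approx_\varepsilon I-W^N$ has $\Omega(n+n\Gamma/\log n)$ non-zero off-diagonal entries.*

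Thus for large regular graphs, and up to logarithms, the optimal size is $n/\varepsilon^2$ at $N=1$. It falls to $n/\varepsilon^{2/3}$ at $N=\varepsilon^{-2/3}$, to $n/\sqrt\varepsilon$ at $N=1/\varepsilon$, and to $n$ at $N=\varepsilon^{-2-c}$. The gain over $O(n/\varepsilon^2)$ begins once $N$ and $1/\varepsilon$ exceed a fixed power of $\log n$.

We do not determine the optimal size for unbounded $\kappa$, and we make no claim about running time.

### 2.3 Mixtures of Binomials and Escaping Probabilities

Let $\mathcal G=\sum_j\alpha_jW_{p_j}^N$, where $\alpha$ is a probability vector, and define $\widehat{\mathcal G}$ in the same way from $H$. The expected generalized escaping probability of a set $S$, studied in [JK15], equals $\mathbf 1_S^{\mathrm T}(D-D\mathcal G)\mathbf 1_S/\mathbf 1_S^{\mathrm T}D\mathbf 1_S$. Summing the definition of an error profile over $j$ gives the following.

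**Corollary 2.5 (Mixtures of Lazy Binomials).** *Let $H$ be as in Theorem 2.1 or 2.2. If $p_j\le\frac12$ and $2p_jN\ge t\ge1$ for all $j$, then $D-D\widehat{\mathcal G}\approx_{\varepsilon(t)}D-D\mathcal G$. In particular, the expected generalized escaping probability of every non-empty set is preserved up to a factor $1\pm\varepsilon(t)$.*

## 3 Background on Spectral Approximation

For an edge $e=uv$ let $b_e=(2D)^{-1/2}(\mathbf 1_u-\mathbf 1_v)$. For edge weights $w$ let $\mathcal L_w=\sum_ew_eb_eb_e^{\mathrm T}$. The original weights $A_e$ give $\mathcal L=\frac12D^{-1/2}LD^{-1/2}\preceq I$, and the weights of $H$ give $\widehat{\mathcal L}$. Outside Section 8, inverses, traces and functions of these matrices are taken on $\mathcal V=(D^{1/2}\mathbf 1)^\perp$.

A matrix $F$ with columns in $\mathcal V$ is viewed as a map on the vertices. Its value $F(u)$ is row $u$ divided by $\sqrt{2d_u}$, and its gradient on $e=uv$ is $\nabla_eF=b_e^{\mathrm T}F=F(u)-F(v)$.

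### 3.1 Prior Results

**Fact 3.1.**

a. [LO17, Theorem 1.1] If $G$ is unweighted, then $\lambda_i\ge(i-1)^3/(20n)^3$ for all $i$.

b. [BvH16] Give the edges of an $r$-regular graph on at most $n$ vertices independent uniform signs. The signed adjacency matrix has expected norm $O(\sqrt r+\sqrt{\log n})$.

c. [DK70] Let $\Pi$ be an orthogonal projection of rank $k$, and let $X$ be symmetric with $\|X\|\le s/4$. The projection $P$ onto the $k$ lowest eigenvectors of $s(I-\Pi)+X$ satisfies $\|P-\Pi\|\le2\|X\|/s$.

d. Along a smooth curve of symmetric matrices,
$$(\operatorname{tr}\cosh Y)''\le\operatorname{tr}(\sinh(Y)\,\ddot Y)+\operatorname{tr}(\cosh(Y)\,\dot Y^2).$$

Part d is the usual second derivative formula for a trace function, combined with $\frac{e^x-e^y}{x-y}\le\frac{e^x+e^y}2$.

### 3.2 From Inverses to Matrix Polynomials

The next lemma, proved in Appendix A, lets us work with inverses in place of powers.

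**Lemma 3.2 (Transfer).** *Let $0\prec X\preceq I$, $0\prec\widehat X\preceq\frac32I$, $N\in\mathbb N_+$ and $\delta\le\frac12$. If $\widehat X^{-1}+NI\approx_\delta X^{-1}+NI$, then*
$$I-(I-\widehat X)^N\approx_{O(\delta)}I-(I-X)^N.$$

We have $D-DW_p^N=D^{1/2}(I-(I-2p\mathcal L)^N)D^{1/2}$. Apply the lemma to $X=2p\mathcal L$, and put $\delta(t)=c_0\,\varepsilon(t)$ for a small absolute constant $c_0$. It follows that $H$ has error profile $\varepsilon(\cdot)$ provided that $\widehat{\mathcal L}\preceq\frac32\mathcal L$ and
$$\pm(\widehat{\mathcal L}^{-1}-\mathcal L^{-1})\preceq2\delta(t)\,(\mathcal L^{-1}+tI)\qquad\text{for all real }t\ge1.\tag{1}$$

## 4 Core Extremal Construction

Both upper bounds come from minimizing one potential that rewards accuracy and sparsity. We bound the number of surviving edges through the second-order optimality condition. Searching for directions of small curvature is an idea from discrepancy-based sparsification [RR20, LWZ25].

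We may assume $r\le n$ in both theorems, since otherwise $H=G$ works. Let $t_*=1/\lambda_2$ and $\delta_*=\delta(t_*)$. In both theorems:

- $\delta(t)\le\frac18$ is continuous and non-increasing, and $t\delta(t)$ is non-decreasing;
- $\ln(1/\delta_*)=O(\log n)$, by Fact 3.1.a for Theorem 2.1 and by $k(t_*)\ge\frac12$ for Theorem 2.2.

### 4.1 The Potential

Let $\mathcal T\subset[1,t_*]$ contain $1$, $t_*$, and one solution of $\delta(t)=2^{-j}\delta(1)$ for each $j\ge1$ with $2^{-j}\delta(1)\ge\delta_*$. Then $|\mathcal T|=O(\log n)$.

Let $\tau=\delta_*/(8n^2)$, $R_e=b_e^{\mathrm T}\mathcal L^{-1}b_e$ and $w_e^{\min}=\tau/R_e$. Since $b_eb_e^{\mathrm T}\preceq R_e\mathcal L$,
$$\mathcal L_{w^{\min}}\preceq(\delta_*/8)\,\mathcal L.\tag{2}$$
With $S_t=(\mathcal L^{-1}+tI)^{-1}$, define for $w\ge w^{\min}$
$$Y_t(w)=\delta(t)^{-1}S_t^{1/2}(\mathcal L_w^{-1}-\mathcal L^{-1})S_t^{1/2},$$
$$Z(w)=\sum_{t\in\mathcal T}\operatorname{tr}\cosh(\theta Y_t(w)),\qquad \Xi(w)=1+\sum_{e\in E}\ln\frac{w_e}{w_e^{\min}}.$$
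Here $\theta=3\ln(2Q)=O(\log n)$ and $Q=n|\mathcal T|(1+n^2\ln(1/\tau))$.

The product $Z\,\Xi$ attains its minimum, because $Z\ge1$ and $\Xi$ tends to infinity with $w$. From now on $w$ denotes a minimizer. An edge is *live* if $w_e>w_e^{\min}$. The graph $H$ consists of the live edges with weights $w_e$, and $m'$ is their number.

**Lemma 4.1 (Accuracy).** *The graph $H$ has error profile $\varepsilon(\cdot)$. Moreover, $\frac89\mathcal L\preceq\mathcal L_w\preceq\frac87\mathcal L$ and $\Xi(w)=O(m'\log n)$.*

*Proof.* Compare $w$ with the weights $w^0_e=\max\{A_e,w_e^{\min}\}$. By (2), $\|Y_t(w^0)\|\le\frac18$. Since $A_eR_e\le1$, we have $w^0_e/w_e^{\min}\le1/\tau$. Hence
$$\tfrac12e^{\theta\|Y_t(w)\|}\le Z(w)\,\Xi(w)\le Z(w^0)\,\Xi(w^0)\le e^{\theta/8}Q,$$
so $\|Y_t(w)\|\le\frac12$ for all $t\in\mathcal T$.

At $t=1$ this gives $\mathcal L_w^{-1}\approx_{1/8}\mathcal L^{-1}$, because $I\preceq\mathcal L^{-1}$. This is the stated bound on $\mathcal L_w$. It implies $w_eR_e\le\frac87$, and therefore $\Xi(w)\le1+m'\ln(2/\tau)$.

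By (2), $(1-\delta_*/4)\mathcal L_w\preceq\widehat{\mathcal L}\preceq\mathcal L_w$. Thus $0\preceq\widehat{\mathcal L}^{-1}-\mathcal L_w^{-1}\preceq\frac12\delta_*\mathcal L^{-1}$, and (1) holds on $\mathcal T$ without the factor $2$.

For $t\le t_*$, the largest $s\in\mathcal T$ with $s\le t$ has $\delta(s)\le2\delta(t)$, which gives (1) at $t$. For $t>t_*$, use $\delta_*(\mathcal L^{-1}+t_*I)\preceq2\delta_*t_*I\preceq2\delta(t)\,tI$. ∎

### 4.2 The Second-Order Condition

Let $\varrho_t=\cosh(\theta Y_t(w))/Z(w)$ and $\omega_t=\operatorname{tr}\varrho_t$, so that $\sum_t\omega_t=1$.

**Lemma 4.2 (Curvature).** *Consider a smooth curve through $w$ that changes only live weights and has $\ddot Y_t\succeq0$ at $w$ for all $t\in\mathcal T$. Then, at $w$,*
$$-\frac{\Xi''}{\Xi}\le\sum_{t\in\mathcal T}\Big(\theta\operatorname{tr}(\varrho_t\ddot Y_t)+\theta^2\operatorname{tr}(\varrho_t\dot Y_t^2)\Big).$$

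*Proof.* Minimality gives $0\le(\ln Z+\ln\Xi)''\le Z''/Z+\Xi''/\Xi$. Apply Fact 3.1.d and $\sinh\le\cosh$. ∎

To evaluate the derivatives we use $B_t=\mathcal L_w^{-1}S_t^{1/2}$ and $K_t=\mathcal L_w+t\mathcal L_w^2$. By Lemma 4.1 and $B_t^{\mathrm T}\mathcal L_w^2B_t=S_t\preceq I/t$,
$$B_t^{\mathrm T}\mathcal L_wB_t\preceq2(I+t\mathcal L)^{-1},\qquad B_t^{\mathrm T}K_tB_t\preceq3I.\tag{3}$$

## 5 Sparsification of Weighted Graphs

For Theorem 2.2 it suffices to move a single edge. We parametrize its weight so that the inverse changes linearly. The same use of the Sherman–Morrison formula underlies the martingale of Li and Schild [LS18].

*Proof of Theorem 2.2.* We must bound $m'$, and may assume $m'\ge16n$. Define the rank-one matrices $X_{e,t}=w_eB_t^{\mathrm T}b_eb_e^{\mathrm T}B_t$ and the numbers
$$\chi_e=w_eb_e^{\mathrm T}\mathcal L_w^{-1}b_e,\qquad\alpha_e=\sum_{t\in\mathcal T}\operatorname{tr}(\varrho_tX_{e,t}),\qquad\beta_e=\sum_{t\in\mathcal T}\frac{\operatorname{tr}X_{e,t}}{\delta(t)^2}.$$
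We have $\sum_e\chi_e\le n$. By (3), $\sum_e\alpha_e\le2$ and $\sum_e\beta_e\le\sum_t2k(t)/\delta(t)^2=O(rn\log n)$. By Markov's inequality, some live edge has
$$\chi_e\le\tfrac14,\qquad\alpha_e\le8/m',\qquad\beta_e=O(rn\log n/m').$$

Move this edge along
$$w_e(z)=w_e\,\frac{1+(1-\chi_e)z}{1-\chi_ez}.$$
The Sherman–Morrison formula gives $Y_t(w(z))=Y_t(w)-zX_{e,t}/\delta(t)$. Also $\Xi''=2\chi_e-1\le-\frac12$ at $z=0$. Lemma 4.2 now gives
$$\frac1{2\Xi}\le\theta^2\alpha_e\beta_e=O\Big(\frac{rn\log^3n}{m'^2}\Big).$$
Since $\Xi=O(m'\log n)$, we obtain $m'=O(rn\log^4n)$.

For unweighted graphs, Fact 3.1.a gives $k(t)\le\int_0^\infty(1+tx^3/(20n)^3)^{-1}dx=O(nt^{-1/3})$. ∎

## 6 Local Dimension of Slowly Varying Maps

For Theorem 2.1 we move many edges at once, so that their effects cancel at each vertex. We can afford only about $r$ linear constraints per vertex. This section shows that these suffice: the gradients of a slowly varying map around a typical vertex lie close to a subspace of dimension $\widehat O(r)$.

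Benjamini et al. [BDKY15] used entropy to control harmonic functions and the dimension of the spaces they span. We combine this idea with an iteration over scales in the style of Campanato's regularity theory.

### 6.1 Martingales with Few States

All probability spaces below are finite, and all vectors lie in a Euclidean space.

**Lemma 6.1 (One Step).** *Let $z_1,\dots,z_q$ be unit vectors. Let $\mu$ be a random probability vector with mean $\bar\mu$, and let $\iota=\mathbb E\,\mathrm{KL}(\mu\|\bar\mu)$. For every $r\in\mathbb N_+$ there is a subspace $U$ of dimension at most $r$ with*
$$\mathbb E\operatorname{dist}\Big(\sum_j\mu_jz_j,\,U\Big)\le2\iota+1/r.$$

*Proof.* Let $\xi_j=\sqrt{\mu_j}-\sqrt{\bar\mu_j}$. Squared Hellinger distance is at most relative entropy, so $\mathbb E\|\xi\|^2\le\iota$. The linear map $T\xi=\sum_j\sqrt{\bar\mu_j}\,\xi_jz_j$ has Frobenius norm $1$, and
$$\sum_j\mu_jz_j=\sum_j\bar\mu_jz_j+2T\xi+\sum_j\xi_j^2z_j.$$
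Let $P$ project onto the top $r-1$ eigenvectors of $\mathbb E\,\xi\xi^{\mathrm T}$. The remaining eigenvalues are at most $\iota/r$, so $\mathbb E\|T(I-P)\xi\|^2\le\iota/r$.

Let $U$ be spanned by $\sum_j\bar\mu_jz_j$ and the image of $TP$. The expected distance is at most $2\sqrt{\iota/r}+\iota\le2\iota+1/r$. ∎

**Theorem 6.2 (Few States Force Low Dimension).** *Let $r\ge1$ and $\ell\ge0$ be integers. Let $(M_i,\mathcal F_i)_{0\le i\le r^\ell}$ be a martingale in which each $M_i$ takes at most $q$ values. Then there are $\mathcal F_i$-measurable subspaces $U_i$ of dimension at most $\ell r$ such that*
$$\sum_{i<r^\ell}\mathbb E\operatorname{dist}(M_{i+1},U_i)\le(1+2\ln q)^\ell\;\mathbb E\|M_{r^\ell}\|.$$

*Proof.* The case $\ell=0$ is trivial. For $\ell=1$ we may assume $\mathbb E\|M_r\|=1$. Let $\widetilde{\mathbb E}$ be expectation under the measure with density $\|M_r\|$, and let $z_j$ range over the values of $M_r/\|M_r\|$. Let $\mu^{(i)}$ be the conditional law of this direction given $\mathcal F_i$, under the new measure. Then
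$$M_i=\mathbb E\big[\|M_r\|\,\big|\,\mathcal F_i\big]\cdot\sum_j\mu^{(i)}_jz_j,$$
where $M_i=0$ if the first factor vanishes.

Under the new measure $\mu^{(i)}$ is a martingale. Applying Lemma 6.1 on each atom of $\mathcal F_i$ gives subspaces $U_i$ with
$$\mathbb E\operatorname{dist}(M_{i+1},U_i)=\widetilde{\mathbb E}\operatorname{dist}\Big(\sum_j\mu^{(i+1)}_jz_j,U_i\Big)\le2\,\widetilde{\mathbb E}\,\mathrm{KL}(\mu^{(i+1)}\|\mu^{(i)})+\frac1r.$$
The expected relative entropy equals the expected drop in Shannon entropy from $\mu^{(i)}$ to $\mu^{(i+1)}$. These drops sum to at most $\ln q$, which proves the case $\ell=1$.

For $\ell>1$, cut time into $r$ blocks of length $s=r^{\ell-1}$. The case $\ell=1$, applied to $M_0,M_s,\dots,M_{rs}$, gives $\mathcal F_{js}$-measurable subspaces $U'_j$.

Condition on an atom of $\mathcal F_{js}$ and project block $j$ onto $(U'_j)^\perp$. The result is again a martingale with at most $q$ values at each time, and its final norm is $\operatorname{dist}(M_{(j+1)s},U'_j)$. Apply the induction hypothesis to it, and add $U'_j$ to the resulting subspaces. The total expected distance is at most
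$$(1+2\ln q)^{\ell-1}\sum_{j<r}\mathbb E\operatorname{dist}(M_{(j+1)s},U'_j)\le(1+2\ln q)^\ell\,\mathbb E\|M_{rs}\|.\qquad∎$$

### 6.2 Maps on Graphs

We return to the setting of Theorem 2.1, with the minimizer $w$ of Section 4.

**Lemma 6.3 (Regularity).** *For every matrix $F$ with columns in $\mathcal V$, there are subspaces $(U_u)_{u\in V}$ of dimension $O(r\log^2n)$ such that*
$$\sum_u\sum_{e\ni u}w_e\operatorname{dist}(\nabla_eF,U_u)\lesssim\sqrt m\,\|\mathcal L_w^{1-\eta}F\|_F.$$

*Proof.* Consider the chain that moves from $u$ to a neighbour $v$ with probability $P(u,v)=w_{uv}/(2d_u)$, and otherwise stays put. It is well defined by Lemma 4.1. Its stationary law is $\pi_u=d_u/(2m)$, and
$$(\mathcal L_wF)(u)=F(u)-\sum_vP(u,v)F(v).$$

Fix $s\in\mathbb N_+$ and let $\ell=\lceil\log_rs\rceil$, so that $\Lambda^\ell\le\Lambda s^\eta$. Start the chain from $\pi$. Before each step, stop it forever with probability $1/(s+1)$. If its position at time $i$ is $u$, put
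$$M_i=\begin{cases}F(u)&\text{while it is running},\\ F(u)+s(\mathcal L_wF)(u)&\text{once it has stopped}.\end{cases}$$
This is a martingale with at most $2n$ values. The position has law $\pi$ and is independent of whether the chain has stopped. By Cauchy–Schwarz,
$$\mathbb E\|M_{r^\ell}\|\le\frac{\|F\|_F+s\|\mathcal L_wF\|_F}{2\sqrt m}.$$

Let $\zeta(u)$ be the minimum of $\sum_vP(u,v)\operatorname{dist}(F(v),U)$ over subspaces $U$ of dimension at most $\ell r$. The chain survives its first $s$ steps with probability at least $\frac13$. So each of the first $s$ terms in Theorem 6.2 is at least $\frac13\sum_u\pi_u\zeta(u)$, and
$$\frac s3\sum_u\pi_u\zeta(u)\le\Lambda s^\eta\,\mathbb E\|M_{r^\ell}\|.$$
Let $U_u$ be spanned by $F(u)$ and a minimizing subspace. Since $\pi_uP(u,v)=w_{uv}/(4m)$,
$$\sum_u\sum_{e\ni u}w_e\operatorname{dist}(\nabla_eF,U_u)\le6\Lambda\sqrt m\;s^\eta\big(\|F\|_F/s+\|\mathcal L_wF\|_F\big).\tag{4}$$

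Finally, write $F=\sum_{j\ge0}F_j$, where $F_j$ is the component on the eigenvalues of $\mathcal L_w$ in $(2^{-j},2^{1-j}]$. By Fact 3.1.a only $j=O(\log n)$ occur. Apply (4) to $F_j$ with $s=2^j$. The right-hand side is $O(\Lambda\sqrt m)\,\|\mathcal L_w^{1-\eta}F_j\|_F$. Summing the bounds and the subspaces over $j$ completes the proof. ∎

## 7 Sparsification of Unweighted Graphs

We first turn low-dimensional gradients into a good direction, and then insert this direction into Lemma 4.2. For a vector $y$ on the live edges, write $\Delta_y=\sum_ey_ew_eb_eb_e^{\mathrm T}$.

**Lemma 7.1 (Balanced Direction).** *For $i=1,\dots,J$, let $X_i,F_i$ be matrices with columns in $\mathcal V$, and let $U_{i,u}$ be subspaces of dimension at most $\nu$, where $\nu\ge1$. Let $x_i^2$ and $\gamma_i$ be the averages, over live edges, of*
$$\|\nabla_eX_i\|^2\qquad\text{and}\qquad\gamma_{i,e}=w_e\sum_{u\in e}\operatorname{dist}(\nabla_eF_i,U_{i,u}),$$
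*respectively. If $m'\ge16J\nu n$, there is a unit vector $y$ on the live edges with*
$$\|X_i^{\mathrm T}\Delta_yF_i\|_F\le O(J^2\log n)\,x_i\gamma_i\qquad\text{for all }i.$$

*Proof.* Discard every live edge for which some $i$ has $\|\nabla_eX_i\|^2>4Jx_i^2$ or $\gamma_{i,e}>4J\gamma_i$. At least $m'/2$ edges remain, and they contain a subgraph of minimum degree at least $m'/(2n)$.

Grow balls around a vertex $o$ of this subgraph. For some $j\le\log_2n$, the ball $S$ of radius $j+1$ is at most twice as large as the ball of radius $j$. The set $E_S$ of subgraph edges inside $S$ therefore satisfies
$$|E_S|\ge\frac{m'|S|}{8n}\ge2J\nu|S|.$$
Moreover, $\|X_i(u)-X_i(o)\|=O(\sqrt J\log n)\,x_i$ for all $u\in S$.

Consider the vectors $y\in\mathbb R^{E_S}$ such that, for all $i$ and all $u\in S$,
$$\phi_i(u):=\sum_{v:\,uv\in E_S}y_{uv}w_{uv}\big(F_i(u)-F_i(v)\big)\ \perp\ U_{i,u}.$$
They form a subspace of dimension at least $|E_S|/2$. Let $y$ be a uniformly random unit vector in it, so that $\mathbb E\,yy^{\mathrm T}\preceq(2/|E_S|)I$. Summation by parts gives
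$$X_i^{\mathrm T}\Delta_yF_i=\sum_{u\in S}\big(X_i(u)-X_i(o)\big)^{\mathrm T}\phi_i(u).$$

The vector $\phi_i(u)$ is unchanged if each of its summands is projected onto $U_{i,u}^\perp$. Hence $X_i^{\mathrm T}\Delta_yF_i=\sum_{e\in E_S}y_eQ_{i,e}$ for matrices $Q_{i,e}$ that do not depend on $y$ and satisfy
$$\|Q_{i,e}\|_F\le\gamma_{i,e}\max_{u\in S}\|X_i(u)-X_i(o)\|=O(J^{3/2}\log n)\,x_i\gamma_i.$$
Thus $\mathbb E\|X_i^{\mathrm T}\Delta_yF_i\|_F^2\le2\max_e\|Q_{i,e}\|_F^2$. Markov's inequality and a union bound over $i$ give the desired $y$. ∎

*Proof of Theorem 2.1.* By Lemma 4.1 it remains to bound $m'$, and we may assume $m'\ge n$. Let $d$ be the minimum degree, so that $m=\kappa dn/2$.

**Step 1: There are few slow modes.** Let $\Pi$ project onto the eigenvectors of $\mathcal L_w$ with eigenvalue in $(0,\frac18]$. By Lemma 4.1, its rank is at most the number of eigenvalues of $\mathcal L$ that are at most $\frac14$. These correspond to eigenvalues of $D^{-1/2}AD^{-1/2}$ that are at least $\frac12$. Therefore
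$$\operatorname{rank}\Pi\le4\|D^{-1/2}AD^{-1/2}\|_F^2=4\sum_u\sum_{v\sim u}\frac1{d_ud_v}\le\frac{4n}d.$$

**Step 2: The curvature inequality.** For $t\in\mathcal T$ define
$$f=\mathcal L_w^{-1/2},\qquad g_t=K_t^{-1/2}\Pi,\qquad h_t=B_t\varrho_t^{1/2}.$$
Let $y$ be a unit vector on the live edges, and move along $w_e(z)=w_e(1+zy_e)$. At $z=0$ we have $\Xi''=-1$ and
$$\dot Y_t=-\delta(t)^{-1}B_t^{\mathrm T}\Delta_yB_t,\qquad\ddot Y_t=2\delta(t)^{-1}B_t^{\mathrm T}\Delta_y\mathcal L_w^{-1}\Delta_yB_t\succeq0.$$
By (3), $B_tB_t^{\mathrm T}\preceq3K_t^{-1}\preceq3g_tg_t^{\mathrm T}+(24/t)f^2$. Lemmas 4.1 and 4.2 thus give
$$\frac1{m'}\lesssim\sum_{t\in\mathcal T}\left[\Big(\frac1{\delta(t)}+\frac1{t\,\delta(t)^2}\Big)\|f\Delta_yh_t\|_F^2+\frac{\|h_t^{\mathrm T}\Delta_yg_t\|_F^2}{\delta(t)^2}\right].\tag{5}$$

**Step 3: Gradient bounds.** Since $G$ is unweighted, $\sum_{e\in E}b_eb_e^{\mathrm T}=\mathcal L\preceq2\mathcal L_w$. Also $\|b_e\|^2\le1/d$ and $f^2\preceq\mathcal L_w^{-1}\Pi+8I$. Together with (3), these give
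$$\sum_{e\text{ live}}\|\nabla_ef\|^2\le2\operatorname{rank}\Pi+\frac{8m'}d\le\frac{16m'}d,\qquad\sum_{e\text{ live}}\|\nabla_eh_t\|^2\le4\omega_t.$$
The scalar inequality $(t\lambda)^{1-2\eta}\le1+t\lambda$ gives $\mathcal L_w^{2-2\eta}\preceq t^{2\eta-1}K_t$. Hence
$$\|\mathcal L_w^{1-\eta}h_t\|_F^2\le3t^{2\eta-1}\omega_t,\qquad\|\mathcal L_w^{1-\eta}g_t\|_F^2\le t^{2\eta-1}\cdot\frac{4n}d.$$

**Step 4: Choice of the direction.** Apply Lemma 6.3 to every $h_t$ and every $g_t$. Then apply Lemma 7.1 to the $J=2|\mathcal T|$ pairs $(X,F)=(f,h_t)$ and $(X,F)=(h_t,g_t)$. If its hypothesis fails, then $m'=O(rn\log^3n)$ and we are done. Otherwise we obtain a unit vector $y$ with
$$\|f\Delta_yh_t\|_F^2\lesssim\frac1d\cdot\frac{m\,t^{2\eta-1}\omega_t}{m'^2}\le\frac{\kappa n}{m'^2}\,t^{2\eta-1}\omega_t,$$
$$\|h_t^{\mathrm T}\Delta_yg_t\|_F^2\lesssim\frac{\omega_t}{m'}\cdot\frac{m\,t^{2\eta-1}n}{d\,m'^2}\le\frac{\kappa n^2}{m'^3}\,t^{2\eta-1}\omega_t.$$

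By definition, $\delta(t)\ge c_0t^{\eta-1/2}/r$ and $\delta(t)\ge c_0t^{\eta-1}/\sqrt r$. Since $\eta\le\frac14$,
$$\frac{t^{2\eta-1}}{\delta(t)}=O(r),\qquad\frac{t^{2\eta-2}}{\delta(t)^2}=O(r),\qquad\frac{t^{2\eta-1}}{\delta(t)^2}=O(r^2).$$
Substitute these bounds into (5), multiply by $m'$, and use $\sum_t\omega_t=1$. We get
$$1\lesssim\frac{\kappa rn}{m'}+\kappa\Big(\frac{rn}{m'}\Big)^2,$$
and so $m'\lesssim\kappa rn$. ∎

*Proof of Corollary 2.3.* Apply Theorem 2.1 with $r=\lceil4\Lambda^4(1+\Gamma)x\rceil$, where $x\ge1$ is chosen below. The profile is decreasing, so it suffices to bound it at $N$.

If $N\le r$, then $N^\eta\le\Lambda$ and both terms are at most $\varepsilon/2$. If $N>r$, the profile is at most $2N^\eta/(r\sqrt N)$. This is at most $\varepsilon$ whenever $N^\eta\le x$ or $N^\eta\le\varepsilon\sqrt N$.

- In general, take $x=\exp(\sqrt{\ln N\ln\Lambda})$. Then $\eta\le\ln\Lambda/\ln x$, so $N^\eta\le x$.
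- If $N\le\varepsilon^{-2+c}$, take $x=\Lambda^{4/c}$. Then $r\ge\Gamma\ge N^{c/4}$, so $N^\eta\le x$.
- If $N\ge\varepsilon^{-2-c}$, take $x=\Lambda^{2+4/c}$. Then $\eta\le c/(4+2c)$, so $N^\eta\le\varepsilon\sqrt N$. ∎

## 8 Lower Bound

We construct exponentially many regular graphs whose $N$-step walks are pairwise far apart. The counting strategy follows [CKST19], and the graphs are 2-lifts in the sense of Bilu and Linial [BL06].

*Proof of Theorem 2.4.* We choose absolute constants $C_1,C_0,c_1,C_2,C$ in this order, with $c_1$ small and the others large. Let $r=\lfloor c_1\Gamma\rfloor$.

Every row of $\widehat W$ has a non-zero off-diagonal entry, since $(I-W^N)_{uu}>0$. If $r\le C_2\ln n_0$, a cycle therefore proves the theorem. Assume $r>C_2\ln n_0$. This forces $N\le\varepsilon^{-2}$.

**The graphs.** Let $s=C_0rN$ with $C_0$ even, and let $k=\lceil n_0/(2s)\rceil$. Since $rs^2=O(\Gamma^3N^2)=O(\varepsilon^{-6})$, we have $k>rs$ and $n:=2ks\in[n_0,2n_0]$.

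Take a connected simple $rs$-regular circulant graph on $k$ nodes, and call its edges *links*. Replace each node by a clique on $s$ vertices, and attach $r$ of its links to each clique vertex. The result is regular of degree $d=s-1+r$.

For a signing $\sigma$ of the links, form $G_\sigma$ from two copies of this graph by crossing the negative links between the copies. On vectors that are antisymmetric under exchanging the copies, the lazy walk of $G_\sigma$ acts as
$$W_\sigma=I-\frac1{2d}\big(s(I-\Pi)+rI-A_\sigma\big).$$
Here $\Pi$ averages over each clique and $A_\sigma$ is the signed adjacency matrix of the links.

By Fact 3.1.b, at least half of the signings satisfy $\|A_\sigma\|\le C_1\sqrt r<r$. For these, $W_\sigma$ has no eigenvalue $1$, so $G_\sigma$ is connected. There are $nr/4$ links. A greedy choice gives $2^{\Omega(nr)}$ such signings, any two of which differ on at least a quarter of the links.

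**Separation.** Fix two chosen signings $\sigma,\sigma'$ and let $X=W_\sigma-W_{\sigma'}$. Then $\|X\|\le C_1\sqrt r/d$. The matrix $X$ has at least $krs/4$ non-zero entries, each equal to $\pm1/d$. Each ordered pair of cliques contains at most one of them. Hence
$$\|X\Pi\|_F\ge\frac{\sqrt{kr}}{2d},\qquad\|\Pi X\Pi\|_F\ge\frac{\sqrt{kr/s}}{2d}.$$

Let $P$ and $P'$ project onto the top $k$ eigenvectors of $W_\sigma$ and $W_{\sigma'}$. By Fact 3.1.c, each is within $\sqrt{2k}\cdot2C_1\sqrt r/s$ of $\Pi$ in Frobenius norm. Replacing one factor $\Pi$ by $P$ or $P'$ therefore changes either norm above by at most $3C_1^2r\sqrt k/(ds)$. For $C_0\ge(24C_1^2)^2$ this is at most $\sqrt{kr/s}/(8d)$, so
$$\|XP'\|_F\ge\frac{\sqrt{kr}}{4d},\qquad\|PXP'\|_F\ge\frac{\sqrt{kr/s}}{4d}.\tag{6}$$

All eigenvalues of $W_\sigma$ and $W_{\sigma'}$ are non-negative, and the top $k$ are at least $1-r/d\ge1-\frac1{2N}$. If $W_\sigma\phi=x\phi$ and $W_{\sigma'}\psi=y\psi$, then
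$$\phi^{\mathrm T}(W_\sigma^N-W_{\sigma'}^N)\psi=\Big(\sum_{i<N}x^iy^{N-1-i}\Big)\,\phi^{\mathrm T}X\psi.$$
The sum is at least $\frac12$ when $y$ is among the top $k$ eigenvalues, and at least $N/2$ when both $x$ and $y$ are. Expand (6) in the two eigenbases. Since $P'$ has rank $k$,
$$\|W_\sigma^N-W_{\sigma'}^N\|\ge\frac{\sqrt r}{8d}\max\Big\{1,\frac N{\sqrt s}\Big\}=\Omega\Big(\frac1{N\sqrt r}+\frac1{r\sqrt N}\Big).$$
As $r\le2c_1\max\{1/(\varepsilon\sqrt N),1/(\varepsilon N)^2\}$, this exceeds $3\varepsilon$ for small $c_1$.

**Counting.** Suppose each chosen graph has an approximation $\widehat W$ with at most $m'$ non-zero off-diagonal entries, where $m'\ge n$. Record the positions of all non-zero entries of $\widehat W$, and their values rounded down to multiples of $\varepsilon/(nN)$. There are $n^{O(m')}$ possible records.

Two matrices with the same record differ by at most $\varepsilon/N$ in norm, so their $N$th powers differ by at most $\varepsilon$. The $N$-step walks of the two graphs would then be within $3\varepsilon$ of each other. Hence the records are distinct, and $m'=\Omega(nr/\log n)$. ∎

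## Appendix A: From Inverses to Matrix Polynomials

*Proof of Lemma 3.2.* Let $S=N(X^{-1}+NI)^{-1}$ and define $\widehat S$ likewise. Then $\widehat S\approx_{2\delta}S$, and both spectra lie in $\mathcal I=[0,\frac{3N}{3N+2}]$. For $\sigma\in\mathcal I$ put
$$x=\frac{\sigma}{1-\sigma}\in\Big[0,\frac{3N}2\Big],\qquad\varphi(x)=\Big(1-\frac xN\Big)^N,\qquad f(\sigma)=1-\varphi(x).$$
The two matrices to be compared are $f(S)$ and $f(\widehat S)$.

We first bound the derivatives of $f$ uniformly in $N$. Since $|1-z|\le e^{-z/3}$ on $[0,\frac32]$, we have $|\varphi^{(j)}(x)|\le e^{j/2}e^{-x/3}$ for every $j$. Because $\frac d{d\sigma}=(1+x)^2\frac d{dx}$, the first four derivatives of $f$ are bounded on $\mathcal I$ by an absolute constant. Also $f(0)=0$ and $f'(0)=1$. Therefore
$$f(\sigma)=\sigma+\sigma^2g(\sigma),\qquad g(\sigma)=\int_0^1(1-u)f''(u\sigma)\,du,$$
and $g$ has $C^2$ norm $O(1)$.

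Extend $g$ to a function supported in $[-1,2]$ with $C^2$ norm $O(1)$. By Cauchy–Schwarz and Plancherel, its Fourier transform $\tilde g$ satisfies $\int|\xi|\,|\tilde g(\xi)|\,d\xi=O(1)$. Since $\|e^{i\xi\widehat S}-e^{i\xi S}\|\le|\xi|\,\|\widehat S-S\|$, it follows that $\|g(\widehat S)-g(S)\|=O(\delta)$.

With $\Delta=\widehat S-S$ we have
$$f(\widehat S)-f(S)=\Delta+\Delta\,g(\widehat S)\,\widehat S+S\big(g(\widehat S)-g(S)\big)\widehat S+S\,g(S)\,\Delta.$$
Moreover, $\|S^{-1/2}\Delta S^{-1/2}\|\le2\delta$, $\|S^{-1/2}\Delta\|\le2\delta$ and $\|\widehat SS^{-1/2}\|\le2$. So each of the four terms has norm $O(\delta)$ after multiplication by $S^{-1/2}$ on both sides. This shows
$$\pm\big(f(\widehat S)-f(S)\big)\preceq O(\delta)\,S.$$
Finally $S\preceq f(S)$, because $1-(1-\lambda)^N\ge N\lambda/(1+N\lambda)$ for $\lambda\in[0,1]$. ∎
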